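\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{NN}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Deep Transfer Learning: A Simplified Error Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the upstream and downstream excess risk bounds in the transfer learning framework of Jiao, Lin, Luo and Yang. Each objective is treated as a single $U$-statistic, so one contraction lemma controls every stochastic error in both stages. No pseudo-dimension bound, covering of networks or case distinction in the smoothness is needed. For Lipschitz targets, with $n$ upstream and $m$ downstream observations, the rate is $O(m^{-\frac{1}{2(d^*+2)}}+n^{-\frac{1}{2(d+2)}})$ under partial transfer and $O(m^{-1/2}+n^{-\frac{1}{2(d+2)}})$ under complete transfer. The original statements need some amendments, which we make explicit. In particular, two counterexamples show that the upstream bound is false in the generality in which it was printed.
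\end{abstract}

\section{Introduction}

Transfer learning uses large samples from related domains to make up for a small sample in the domain of interest. Its theory covers parametric models \citep{li}, nonparametric models \citep{cai} and shared representations \citep{trip}. \citet{jlly}, henceforth JLLY, learn a sufficient and domain-invariant representation upstream and add an independent component downstream. \citet{ge} develop a related method with different objectives.

The main results of JLLY are an upstream excess risk bound (their Theorem~1) and an end-to-end bound (their Theorem~3). Their upstream proof takes six lemmas and treats the squared loss, the distance covariance and the Wasserstein penalty separately. For the distance covariance it follows \citet{huang}, using a random metric, an Orlicz-norm inequality, covering numbers and the pseudo-dimension of ReLU networks. That step limits the width and slows the rate when the smoothness $\beta$ exceeds $2$. We know of no other proof of these bounds, and we ask:
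\begin{itemize}
\item[(i)] Can one argument handle all the stochastic errors?
\item[(ii)] Under exactly which conditions do the bounds hold?
\end{itemize}

For (i), we view the whole objective as a Lipschitz function of the values of a network at four sample points. The linear coefficients and the index of the critic become additional coordinates, and a single contraction finishes the estimate. The ingredients are known. The reduction to independent blocks is due to \citet{hoeffding}; it was used for risk minimization by \citet{clv} and combined with scalar contraction by \citet{cao}. The vector contraction inequality is from \citet{maurer}. Uniform bounds close to our Lemma~\ref{lem:dev} appear in \citet{mp} and, for distance covariance, in \citet{ni}. Our critic is the interpolant of \citet{yarotsky}. Like JLLY, we take the approximation and Rademacher bounds for networks from \citet{jwy}.

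For (ii), the upstream theorem cannot be proved verbatim (Proposition~\ref{prop}). We obtain its rate after quantifying the standing assumption $r\ll d$ and specifying the critic (Remark~\ref{rem:up}). We prove the downstream theorem under its original transfer condition when the independence penalty is small, and under an amended condition when that penalty is fixed (Remark~\ref{rem:down}).

Section~\ref{sec:pre} recalls the framework, Section~\ref{sec:main} states the results and Section~\ref{sec:con} concludes. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.} Vector norms and Lipschitz constants $\|\cdot\|_L$ are Euclidean, $\cU_r$ is uniform on $[0,1]^r$, and $\cW_1(Z,Z')=\sup_{\|g\|_L\le1}\E[g(Z)-g(Z')]$. We write $\cW_1(Z,Z'\mid V)$ for the mean $\cW_1$ distance between the conditional laws given $V$. Fix $B\ge1$ and let $D=[-B,B]^r$. The constants $C$ and those in $\lesssim$ depend only on the dimensions, $p,\beta,\lambda,\tau$ and the constants in the hypotheses. Sample sizes are large, and minimizers are assumed to exist and be measurable.

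\subsection{The transfer learning framework}

\subsubsection{Setup}
The upstream data are $n$ i.i.d.\ copies of $(X,Y,S)$, with domain label $S\in\{1,\dots,p\}$. For a representation $h^*$ of dimension $r\le d$,
\[
\E[Y\mid X,S]=F^*_Sh^*(X),\qquad h^*(X)\sim\cU_r,\qquad h^*(X)\text{ is independent of }S.
\]
The downstream data are $m$ i.i.d.\ copies of $(X_T,Y_T)$, independent of the upstream data, with
\[
\E[Y_T\mid X_T]=\rho\big(F_T^*h^*(X_T)+Q^*(X_T)\big),\qquad Q^*(x)=q^*(A^*x),\quad A^*\in\R^{d^*\times d}.
\]
Here $\rho$ is the identity or the logistic function, and $Q^*(X_T)$ is independent of $h^*(X_T)$. Below, $F,F_T,A$ range over fixed balls containing their true values.

\subsubsection{Loss for representation learning}
Fix $\lambda\ge0$ and $\tau>0$, and let $\mu\ge0$. With independent draws $\xi_i\sim\cU_r$, set
\begin{align*}
R(F,h)&=\E(Y-F_Sh(X))^2+\lambda\cV[h(X),S]+\tau\cW_1(h(X),\cU_r)+\mu\|F\|_1,\\
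\hat R(F,h)&=\frac1n\sum_{i=1}^n(Y_i-F_{S_i}h(X_i))^2+\lambda\hat\cV_n[h(X),S]\\
&\qquad+\frac{\tau}{K_3}\sup_{g\in\cG}\frac1n\sum_{i=1}^n\big(g(h(X_i))-g(\xi_i)\big)+\mu\|F\|_1 .
\end{align*}
The estimator $(\hat F,\hat h)$ minimizes $\hat R$ over $F$ and $h\in\cH$.

\subsubsection{Loss for downstream task}
Let $\chi,\zeta\ge0$ and $0\le\kappa\lesssim1$. For $Q=q(A\,\cdot)$, set
\[
\cL(h,Q,F_T)=\E\,\ell(F_Th+Q,Y_T)+\kappa\cV[h,Q]+\chi\|F_T\|_1+\zeta\|A\|_F^2 .
\]
In downstream formulas, functions without an argument are evaluated at $X_T$. The estimator $(\hat F_T,\hat Q)$ minimizes the empirical version of $\cL(\hat h,\cdot,\cdot)$ over $F_T$, $A$ and $q\in\cQ$.

\subsection{Function class and measure}

\textbf{Distance covariance.} For a function $\psi$ of four observations, let $\UU_n\psi$ be its average over ordered quadruples of distinct indices, and $\E\psi$ its mean. The squared distance covariance and its unbiased estimator are $\cV=\E k$ and $\hat\cV_n=\UU_nk$, where
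\[
k\big((u_a,v_a)_{a\le4}\big)=\|u_1-u_2\|\,\big(|v_1-v_2|-2|v_1-v_3|+|v_3-v_4|\big).
\]
The kernel displayed in JLLY is the symmetrization of $k$. One has $\cV\ge0$, with equality exactly under independence \citep{srb}. Note that $k$ is Lipschitz in the $u_a$ when the $v_a$ are bounded, and vice versa.

\textbf{H\"older class.} Let $s=\lceil\beta\rceil-1$. A function on a cube is $(\beta,B)$-H\"older if its derivatives of order at most $s$ are bounded by $B$, and those of order $s$ are $(\beta-s)$-H\"older with constant $B$.

\textbf{Norm-constrained neural network.} As in \citet{jwy}, $\NN(W,L,K)$ consists of the maps $A_L\phi_L$ of width at most $W$, where $\phi_0(x)=x$, $\phi_{l+1}=(A_l\phi_l+b_l)_+$, and the \emph{norm} $\|A_L\|\prod_{l<L}\max\{\|(A_l,b_l)\|,1\}$ is at most $K$. The matrix norm is the largest absolute row sum, so each output coordinate is $K$-Lipschitz. With $\Pi$ the coordinatewise truncation to $D$, we use
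\begin{gather*}
\cH=\Pi\circ\NN_{d,r}(W_1,L_1,K_1),\qquad \cQ=\NN_{d^*,1}(W_3,L_3,K),\\
\cG=\{g\in\NN_{r,1}(W_2,L_2,K_2):\|g\|_L\le K_3\}.
\end{gather*}
Truncation is how JLLY enforce their boundedness condition (A3). The bound $K_3$ comes from their definition of $\hat R$; their theorem does not assign it a value.

\section{Main results}\label{sec:main}

\subsection{Result for upstream training}\label{sec:up}
We keep the labels that JLLY give to their conditions.

\begin{assumption}\label{as:up}
(A1) $X\in[0,1]^d$ and $|Y|\le B$. (A2) Each domain's coefficient vector has norm at most $B$, and each coordinate of $h^*$ is $(\beta,B)$-H\"older.
\end{assumption}

For a target accuracy $\epsilon=\epsilon(n)\to0$ and a resolution $N$, choose the networks as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & $\cH$ & $\cG$\\
\midrule
width & $W_1\gtrsim\epsilon^{-(2d+\beta)/(2\beta)}$ & $W_2\gtrsim N^r$\\
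depth & $L_1\ge2\lceil\log_2(d+s)\rceil+2$ & $L_2\ge\lceil\log_2r\rceil+2$\\
norm & $K_1\asymp\epsilon^{-(d+1)/\beta}$ & $K_2/K_3\gtrsim N^{r+1}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Upstream excess risk]\label{thm:up}
Let Assumption~\ref{as:up} hold, and let
\begin{equation}\label{eq:eps}
\epsilon\ge\max\big\{n^{-\frac{\beta}{2(d+1+\beta)}},\,n^{-\frac1{r+2}}\big\}.
\end{equation}
If $N=\epsilon^{-1}$, then
\[
\E[R(\hat F,\hat h)-R(F^*,h^*)]\lesssim\sqrt{L_1}\,\epsilon+\mu .
\]
If $N=\epsilon^{-2}$, the bound holds without the term $\mu$, for every $\mu\ge0$.
\end{theorem}

\begin{remark}\label{rem:up}
Up to logarithms, the rate of JLLY is
\[
\epsilon_n=n^{-\frac{\beta}{2(d+1+\beta)}}\quad(\beta\le2),\qquad \epsilon_n=n^{-\frac{\beta}{2d+3\beta}}\quad(\beta>2).
\]
The choice $\epsilon=\epsilon_n$ gives their $K_1$ and allows their $W_1$ or any larger width. It satisfies \eqref{eq:eps} for all $\beta\le2$, and for $\beta>2$ when $r\le1+2d/\beta$, a quantitative form of $r\ll d$. If $\beta r\le2(d+1)$, the first and faster rate remains available for $\beta>2$.

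JLLY apply their theorem with $\mu$ of order $\epsilon_n$, up to a logarithm. For such $\mu$ and $\beta\le1$, every critic size in their table is covered, with $K_3$ any constant. In general we can keep their $K_2$ by taking $K_3$ small and $W_2$ large. Their table permits these choices but does not impose them. Finally, their proof treats depths as constants, and their lower bound on $L_1$ has $r$ where the approximation theorem they invoke requires $d$.
\end{remark}

The supplement of JLLY normalizes the critic by $K_3=K_2$ and places no restriction on $r$. Both points need correction.

\begin{proposition}\label{prop}
Take the network sizes in Theorem~1 of JLLY, with bounded depths.
\begin{itemize}
\item[(a)] If $K_3=K_2$ and the critics are bounded by $B$ on $D$, as in their (A3), the excess risk need not tend to zero, even for $\beta=r=1$ and $\mu\asymp\epsilon_n$.
\item[(b)] If $r\ge10$, $d\ge2r$ and $\beta$ is large enough, no estimator with $\hat h\in\cH$ attains the rate $\epsilon_n$, even up to logarithms, uniformly under Assumption~\ref{as:up}.
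\end{itemize}
\end{proposition}

\subsection{Results for downstream prediction}\label{sec:down}

\begin{assumption}\label{as:down}
$X_T\in[0,1]^d$ and $|Y_T|\le B$. (A6) $q^*$ is $(\beta,B)$-H\"older on a fixed cube containing $A^*[0,1]^d$, $\|A^*\|_F\le B$, and $F_T^*$ is a fixed vector with $\|F_T^*\|_\infty\le B$. (A7) $\ell$ is bounded, and $L_0$-Lipschitz in its first argument. (A8) $\cW_1(X,X_T)\lesssim\epsilon/K_1$.
\end{assumption}

For $\epsilon=\epsilon_n$, (A8) is exactly the shift allowed by JLLY. We consider two transfer conditions, of which the first is theirs.
\begin{itemize}
\item[(A9)] For a sufficiently large constant $C_0$, every $h\in\cH$ with $\cW_1(h,h^*)\le C_0\epsilon$ satisfies $\cW_1(F_T^*h,F_T^*h^*\mid Y_T)\le\nu\cW_1(h,h^*)$.
\item[(A9$'$)] $\E\big[\cW_1(F_T^*\hat h,F_T^*h^*\mid Y_T,Q^*)+\kappa\cW_1(\hat h,h^*\mid Q^*)\big]\le\nu\,\E\cW_1(\hat h,h^*)$.
\end{itemize}

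\begin{theorem}[Downstream excess risk]\label{thm:down}
Let Assumptions~\ref{as:up} and~\ref{as:down} hold, and let
\[
W_3\gtrsim m^{\frac{2d^*+\beta}{4(d^*+1+\beta)}},\qquad L_3\ge2\lceil\log_2(d^*+s)\rceil+2,\qquad K\asymp m^{\frac{d^*+1}{2(d^*+1+\beta)}}.
\]
Put $\epsilon_T=m^{-\frac{\beta}{2(d^*+1+\beta)}}$ and $\mathcal E=\E[\cL(\hat h,\hat Q,\hat F_T)-\cL(h^*,Q^*,F_T^*)]$.
\begin{itemize}
\item[(a)] Under (A9), $\mathcal E\lesssim\sqrt{L_3}\,\epsilon_T+\kappa$ for any upstream estimator $\hat h\in\cH$.
\item[(b)] Under (A9$'$), $\mathcal E\lesssim\sqrt{L_3}\,\epsilon_T+\sqrt{L_1}\,\epsilon+\mu$ for the estimator $\hat h$ of Theorem~\ref{thm:up}.
\end{itemize}
Under complete transfer, where $Q^*=0$ and one takes $\cQ=\{0\}$, the term $\sqrt{L_3}\,\epsilon_T$ becomes $m^{-1/2}$.
\end{theorem}

\begin{remark}\label{rem:down}
The class $\cQ$ is that of JLLY, and $\epsilon_T$ is smaller than their $m^{-\beta/(2(d^*+1+2\beta))}$. Part (a) therefore gives their Theorem~3, for all $r,\beta,\mu$ and any critic, when $\kappa$ is at most of the order of the claimed rate. However, (A9) forces $F_T^*=0$ (Lemma~\ref{lem:A9}), so part (b) is the one that describes actual transfer. Condition (A9$'$) concerns $\hat h$ alone. It reduces to the inequality in (A9) for $\hat h$ when $Q^*=0$, and it follows from JLLY's condition (A11), $\E\|\hat h-h^*\|\lesssim\E\cW_1(\hat h,h^*)$.

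We do not prove the bound for fixed $\kappa>0$ under (A9) alone, and the original argument does not establish it. That argument absorbs the penalty into $\ell$, and cancels $Q$ inside a Wasserstein distance without conditioning on $Q$. To see the obstacle, let $X=X_T$ be uniform on $[0,1]^2$, with $p=1$, $F^*=F_T^*=0$, $h^*=x_1$ and $Q^*=x_2$. Then (A9) holds and $h=x_2$ has zero upstream excess risk, but $\cV[h,Q^*]>0$.
\end{remark}

\section{Conclusion}\label{sec:con}
One deviation inequality gives the excess risk bounds for both stages, with no upper limit on any width and no logarithmic loss. We have not revisited the coefficient bounds in Theorems~2 and~4 of JLLY. Some restriction on $r$ is necessary, but we do not claim that \eqref{eq:eps} is sharp.

\appendix
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

Sections~\ref{app:up} and~\ref{app:down} prove the two theorems. Section~\ref{app:ex} contains the counterexamples, which those proofs do not use. The cited results (T1)--(T4) are stated in Section~\ref{app:cite}.

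\section{Proofs of Section~\ref{sec:up}}\label{app:up}

\subsection{Statistical error}

\begin{lemma}\label{lem:dev}
Consider $n\ge4$ i.i.d.\ observations, each containing a covariate in $[0,1]^d$, and bounded functions $\psi_\theta$ of four observations. Suppose each $\theta$ has a label $j_\theta\in\{1,\dots,J\}$ and a map $\phi_\theta:[0,1]^d\to\R^l$ with coordinates in $\NN(W,L,K)$, such that at every quadruple of observations
\[
|\psi_\theta-\psi_{\theta'}|\le\Lambda\Big(\max_{a\le4}\|\phi_\theta(x_a)-\phi_{\theta'}(x_a)\|+\mathbf 1\{j_\theta\ne j_{\theta'}\}\Big).
\]
Then, for either sign,
\[
\E\sup_\theta\pm(\UU_n\psi_\theta-\E\psi_\theta)\lesssim\Lambda\,\frac{lK\sqrt L+\sqrt{\log J}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Form $b=\lfloor n/4\rfloor$ consecutive blocks $Z_1,\dots,Z_b$ of four observations. The statistic $\UU_n\psi$ is the average of $b^{-1}\sum_i\psi(Z_i)$ over all permutations of the sample. By Jensen's inequality and symmetrization, the left side is at most
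\[
\frac2b\,\E\sup_\theta\sum_{i\le b}\sigma_i\psi_\theta(Z_i),
\]
where the $\sigma$'s denote independent uniform signs. Given the sample, apply (T1) to the vectors
\[
v_i(\theta)=2\Lambda\big(\phi_\theta(X_{4i-3}),\dots,\phi_\theta(X_{4i}),e_{j_\theta}\big)\in\R^{4l+J},
\]
where $e_1,\dots,e_J$ is the standard basis, and split the resulting supremum. By (T2), each of the first $4l$ coordinates contributes $O(\Lambda K\sqrt{bL})$. The last $J$ together contribute $2\Lambda\,\E\max_j\sum_i\sigma_{ij}\le2\Lambda\sqrt{2b\log J}$.
\end{proof}

\subsection{Approximation error of the critic}
Let $\Gamma=\{(g-g(0))/K_3:g\in\cG\}$ and $\cW_\Gamma(Z)=\sup_{g\in\Gamma}\E[g(Z)-g(\cU_r)]$.

\begin{lemma}\label{lem:critic}
Every random vector $Z$ in $D$ satisfies
\[
\cW_1(Z,\cU_r)\le\sqrt r\,\cW_\Gamma(Z)+CN^{-1}\quad\text{and}\quad\cW_1(Z,\cU_r)\le\cW_\Gamma(Z)+CN^{-1/2}.
\]
\end{lemma}

\begin{proof}
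Let $\|f\|_L\le1$ and $f(0)=0$. Truncating $f(u)$ at $\pm(2B\sqrt r-\|u\|)_+$ keeps it $1$-Lipschitz and does not change it on $D$, so assume $f$ is supported in a fixed ball. Put
\[
If(u)=\sum_{v\in\mathbb Z^r}f(v/N)\,\varphi(Nu-v),\qquad\varphi(u)=\big(1-\max_i(u_i)_+-\max_i(-u_i)_+\big)_+ .
\]
This function agrees with $f$ on $N^{-1}\mathbb Z^r$ and is affine on each simplex cut out by the hyperplanes $Nu_i\in\mathbb Z$ and $N(u_i-u_j)\in\mathbb Z$. On a simplex, each partial derivative of $If$ is a difference quotient of $f$ along an edge. Hence $\|If\|_L\le\sqrt r$ and $\|If-f\|_\infty\le\sqrt r/N$.

Taking maxima in pairs realizes $\varphi$ as a network of depth $\lceil\log_2r\rceil+2$. The sum has $O(N^r)$ nonzero terms, each of norm $O(N)$, so $If$ has width $O(N^r)$ and norm $O(N^{r+1})$ by (T3). After replacing $N$ by a small constant multiple, $K_3If/\sqrt r\in\cG$. This gives the first bound.

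For the second, first mollify $f$ at scale $N^{-1/2}$. This moves $f$ by $O(N^{-1/2})$, keeps $\|f\|_L\le1$ and makes its second derivatives $O(N^{1/2})$. The difference quotients on a simplex are now within $O(N^{-1/2})$ of the partial derivatives at any one vertex. Thus $\|If\|_L\le1+CN^{-1/2}$, and we divide by this number in place of $\sqrt r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
For observations $(x_a,y_a,s_a,\xi_a)_{a\le4}$, define
\[
\psi_{F,h,g}=(y_1-F_{s_1}h(x_1))^2+\lambda k\big((h(x_a),s_a)_{a\le4}\big)+\tau\big(g(h(x_1))-g(\xi_1)\big).
\]
Then $\hat R(F,h)=\sup_{g\in\Gamma}\UU_n\psi_{F,h,g}+\mu\|F\|_1$. Let $R_\Gamma$ be the same expression with $\E$ in place of $\UU_n$; it is $R$ with $\cW_\Gamma$ in place of $\cW_1$. For $D$-valued $h,h'$ and $1$-Lipschitz $g,g'$,
\begin{equation}\label{eq:lip}
|\psi_{F,h,g}-\psi_{F',h',g'}|\lesssim\|F-F'\|+\max_a\|h(x_a)-h'(x_a)\|+\sup_D|g-g'|.
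\end{equation}

Let $\Delta_\pm=\sup_{F,h,g}\pm(\UU_n\psi_{F,h,g}-\E\psi_{F,h,g})$. At a cost $O(\epsilon)$, replace $\Gamma$ by the net $g_1,\dots,g_J$ of (T4). Apply Lemma~\ref{lem:dev}, with the index of the critic as the label, and with $\phi$ consisting of the constant $F$ and the network that defines $h$. Its hypothesis follows from \eqref{eq:lip}, because $\Pi$ is $1$-Lipschitz and $|g_j|\le B\sqrt r$ on $D$. By \eqref{eq:eps},
\[
\E\Delta_\pm\lesssim\epsilon+\frac{K_1\sqrt{L_1}+\epsilon^{-r/2}}{\sqrt n}\lesssim\sqrt{L_1}\,\epsilon .
\]
By (T3), some $\bar h\in\cH$ has $\|\bar h-h^*\|_\infty\lesssim\epsilon$. Write $R^*=R(F^*,h^*)=R_\Gamma(F^*,h^*)$. Minimality of $(\hat F,\hat h)$ and \eqref{eq:lip} give
\begin{equation}\label{eq:erm}
R_\Gamma(\hat F,\hat h)\le R_\Gamma(F^*,\bar h)+\Delta_++\Delta_-\le R^*+C\epsilon+\Delta_++\Delta_- .
\end{equation}

If $N=\epsilon^{-2}$, Lemma~\ref{lem:critic} gives $R\le R_\Gamma+C\epsilon$, and we are done. If $N=\epsilon^{-1}$, use the identity
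\begin{equation}\label{eq:pos}
\begin{aligned}
R(F,h)-R^*+\mu\|F^*\|_1={}&\E\big(F_Sh(X)-F_S^*h^*(X)\big)^2+\lambda\cV[h(X),S]\\
&+\tau\cW_1(h(X),\cU_r)+\mu\|F\|_1 .
\end{aligned}
\end{equation}
Its four terms are nonnegative, so Lemma~\ref{lem:critic} bounds it by $\sqrt r\,(R_\Gamma(F,h)-R^*+\mu\|F^*\|_1)+C\epsilon$. Now apply \eqref{eq:erm}. \qed

\section{Proofs of Section~\ref{sec:down}}\label{app:down}

Every $h\in\cH$ is $\sqrt rK_1$-Lipschitz, and $h^*$ is uniformly within $O(\epsilon)$ of $\bar h\in\cH$. So (A8) gives
\begin{equation}\label{eq:shift}
\cW_1(h(X_T),h(X))\lesssim\epsilon\qquad\text{for all }h\in\cH\cup\{h^*\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:down}}
Condition on the upstream stage. Apart from deterministic penalties, the downstream objective is $\UU_m\psi_{F_T,Q}$, where
\[
\psi_{F_T,Q}=\ell\big(F_T\hat h(x_1)+Q(x_1),y_1\big)+\kappa k\big((\hat h(x_a),Q(x_a))_{a\le4}\big).
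\]
Since $\hat h$ is bounded, this kernel is Lipschitz in the values of $\phi=(F_T,Q)$, a network of depth $L_3$ and norm $O(K)$. Lemma~\ref{lem:dev} with $J=1$ bounds both expected deviations by $CK\sqrt{L_3/m}\lesssim\sqrt{L_3}\,\epsilon_T$. By (T3), some $\bar q\in\cQ$ is uniformly within $O(\epsilon_T)$ of $q^*$. Comparing with $(F_T^*,\bar q(A^*\cdot))$ as in \eqref{eq:erm}, we obtain
\[
\mathcal E\le C\sqrt{L_3}\,\epsilon_T+\E[T_1+\kappa T_2],
\]
where
\[
T_1=\E_{X_T,Y_T}\big[\ell(F_T^*\hat h+Q^*,Y_T)-\ell(F_T^*h^*+Q^*,Y_T)\big],\qquad T_2=\cV[\hat h,Q^*]-\cV[h^*,Q^*].
\]
Under complete transfer, $\phi=F_T$ has depth one and bounded norm, and there is no approximation error. The first term is then $Cm^{-1/2}$.

(a) Lemma~\ref{lem:A9} below gives $T_1=0$, and $T_2$ is bounded.

(b) Given $(Y_T,Q^*)$, the map $z\mapsto\ell(z+Q^*,Y_T)$ is a fixed Lipschitz function. Hence $T_1\le L_0\cW_1(F_T^*\hat h,F_T^*h^*\mid Y_T,Q^*)$. Given the four values of $Q^*$, the kernel $k$ is Lipschitz in its independent arguments $u_1,u_2$. Changing their laws one at a time gives $T_2\lesssim\cW_1(\hat h,h^*\mid Q^*)$. By (A9$'$), \eqref{eq:shift}, \eqref{eq:pos} and Theorem~\ref{thm:up},
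\[
\E[T_1+\kappa T_2]\lesssim\E\cW_1(\hat h,h^*)\lesssim\epsilon+\E\cW_1(\hat h(X),\cU_r)\lesssim\sqrt{L_1}\,\epsilon+\mu .
\]
This completes the proof. \qed

\begin{lemma}\label{lem:A9}
Under Assumptions~\ref{as:up} and~\ref{as:down}, (A9) implies $F_T^*=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $\cW_1(h^*,\cU_r)\lesssim\epsilon$. By (T3), some $h\in\cH$ is uniformly within $O(\epsilon)$ of $\Pi(\mathbf 1-h^*)$. Since $\Pi$ fixes $[0,1]^r$ and $\mathbf 1-\cU_r\sim\cU_r$, we get $\E\|h-(\mathbf 1-h^*)\|\lesssim\epsilon$ and $\cW_1(h,h^*)\lesssim\epsilon$.

Put $Z=F_T^*h^*$. The first estimate gives $\operatorname{Cov}(F_T^*h,Y_T)=-\operatorname{Cov}(Z,Y_T)+O(\epsilon)$. The second, with (A9), gives $\operatorname{Cov}(F_T^*h,Y_T)=\operatorname{Cov}(Z,Y_T)+O(\epsilon)$. By independence, $\E[Y_T\mid Z=z]=\E\rho(z+Q^*)$, whose derivative is bounded below by a positive constant on bounded intervals. Therefore
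\[
\epsilon\gtrsim\operatorname{Cov}(Z,Y_T)\gtrsim\operatorname{Var}Z=\|F_T^*\|^2/12+O(\epsilon).
\]
Let $n\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:ex}

Take $p=1$, so that the distance covariance vanishes.

\textbf{Part (a).} Let $X$ be uniform, $h^*(x)=x_1$, $Y=h^*(X)$, $F^*=1$ and $B=2$. JLLY take $K_2\asymp\epsilon_n^{-2}$ here, so the critic term in $\hat R$ lies between $0$ and $O(\mu^2)$. Comparison with $(F,h)=(1/2,2x_1)$ gives
\[
\frac1n\sum_i(Y_i-\hat F\hat h(X_i))^2+\mu|\hat F|\le\frac\mu2+O(\mu^2).
\]
Thus $|\hat F|\le1/2+o(1)$, and $\E(Y-\hat F\hat h(X))^2\to0$ by Lemma~\ref{lem:dev}. As $\E Y=1/2$, it follows that $\E|\hat h(X)|\ge1-o(1)$. The test function $|u|$ gives $\E\cW_1(\hat h(X),\cU_1)\ge1/2-o(1)$, while $R^*=\mu\to0$.

\textbf{Part (b).} We use the familiar device of a random law that looks uniform until two observations share a cell; compare \citet{nwr}. Let $Y=0$ and $F^*=0$, so that the excess risk is at least $\tau\cW_1(\hat h(X),\cU_r)$. Set the last $d-2r$ coordinates of $X$ to zero and omit them.

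Cut $[0,1]^r$ into $M=\lceil n^{3/r}\rceil^r$ equal cubes. Let $f$ be constant on each cube, with independent $\cU_r$ values, and let $U,V,U',V'$ be independent copies of $\cU_r$. Write $P_f^1$ and $P_f^2$ for the laws of $(U,f(U))$ and $(f(U),U)$ given $f$. Both fit the model, with $h^*$ a coordinate projection. For fixed $h\in\cH$, let $a_i(h)=\E_f\cW_1(h_\#P_f^i,\cU_r)$, where $h_\#P$ is the image of $P$ under $h$. We claim that
\begin{equation}\label{eq:low}
a_1(h)+a_2(h)\gtrsim K_1^{1-r}n^{-3/r}.
\end{equation}

Put $\delta=rK_1M^{-1/r}$, which bounds the diameter of the image of a cube under $h(\cdot,v)$ or $h(u,\cdot)$. For large $\beta$ we have $\delta\to0$. Let $t=\lfloor(14\delta)^{-r}/20\rfloor$. We may assume $a_1(h)\le\delta/20$, since otherwise \eqref{eq:low} holds. By convexity, $\cW_1(h(U,V),\cU_r)\le\delta/20$. For any set $T$ of at most $t$ points, the test function $\min\{\delta,(7\delta-\dist(\cdot,T))_+\}$ then gives
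\begin{equation}\label{eq:spread}
\mathbb P\big(\dist(h(U,V),T)\le6\delta\big)\le t(14\delta)^r+1/20\le0.1 .
\end{equation}
In particular, $\|h(U,V)-h(U',V')\|>6\delta$ with probability at least $0.9$. By the triangle inequality, after exchanging the two arguments if necessary, $\|h(U,V)-h(U,V')\|>3\delta$ with probability at least $0.45$.

Draw independent uniform points $U_1,\dots,U_t$, and obtain $f'$ by resampling $f$ on the cubes that contain them. Let $T=\{h(U_j,f(U_j)):j\le t\}$. Call $j$ good if $U_j$ is alone in its cube and $\dist(h(U_j,f'(U_j)),T)>3\delta$. Applying \eqref{eq:spread} to the other $t-1$ points of $T$ shows that $j$ is good with probability at least $0.45-0.1-t/M\ge0.3$.

Now test with $g=(\dist(\cdot,T)-\delta)_+$. On every resampled cube $g(h(u,f(u)))=0$, and on every good cube $g(h(u,f'(u)))\ge\delta$. Since $f'$ has the law of $f$,
\[
2a_1(h)\ge\E\cW_1(h_\#P^1_{f'},h_\#P^1_f)\ge0.3\,t\delta/M\gtrsim K_1^{1-r}n^{-3/r}.
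\]
This proves \eqref{eq:low}.

Finally, let $\tilde h$ be the estimator computed from $n$ independent uniform pairs $(U_j,V_j)$. Take $f$ independent of these, and define $f''$ by overwriting $f$ with $V_j$ on the cube of $U_j$, using the first such $j$. Then $f''$ has the law of $f$ and is independent of the $U_j$. So $(U_j,f''(U_j))_{j\le n}$ is a sample from $P^1_{f''}$, and it equals $(U_j,V_j)_{j\le n}$ except with probability $n^2/M\le1/n$. Also $P^1_{f''}$ and $P^1_f$ differ by at most $n/M$ in total variation. The expected Wasserstein error, averaged over the laws $P_f^1$, is therefore at least $\E a_1(\tilde h)-C/n$. The same holds with index $2$.

By \eqref{eq:low}, some admissible law has excess risk at least $cK_1^{1-r}n^{-3/r}-C/n$, with $c>0$. As $\beta\to\infty$, the exponent of $n$ in $K_1\asymp n^{(d+1)/(2d+3\beta)}$ tends to $0$, and that in $\epsilon_n$ tends to $-1/3$. Since $3/r<1/3$, the lower bound exceeds $\epsilon_n$ by a power of $n$ for large $\beta$. \qed

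\section{Theorems cited in the proofs}\label{app:cite}

\begin{itemize}
\item[(T1)] \citep[main theorem]{maurer} If $|\psi_i(\theta)-\psi_i(\theta')|\le\|v_i(\theta)-v_i(\theta')\|$ for all $i$ and all $\theta,\theta'$ in a countable set, then
\[
\E\sup_\theta\sum_i\sigma_i\psi_i(\theta)\le\sqrt2\,\E\sup_\theta\sum_{i,j}\sigma_{ij}v_i(\theta)_j .
\]
Our classes are separable in the uniform norm, so countability is no restriction.

\item[(T2)] (\citealp{grs}; \citealp[Proposition 2.1 and Lemma 2.3]{jwy}) For $x_1,\dots,x_b\in[0,1]^d$,
\[
\E\sup_{\phi\in\NN_{d,1}(W,L,K)}\sum_i\sigma_i\phi(x_i)\le K\sqrt{2b(L+2+\log(d+1))}.
\]

\item[(T3)] \citep[Theorem 3.2 and Proposition 2.5]{jwy} Let $K\ge1$, $W\ge cK^{(2d+\beta)/(2d+2)}$ with $c=c(d,\beta)$, and $L\ge2\lceil\log_2(d+s)\rceil+2$. Every function in the unit $\beta$-H\"older ball of $\R^d$ is within $O(K^{-\beta/(d+1)})$ of $\NN_{d,1}(W,L,K)$, uniformly on $[0,1]^d$. In a linear combination of networks the widths add, and the norms add with the absolute coefficients as weights. Precomposition with $x\mapsto Ax+b$ multiplies the norm by at most $\max\{\|(A,b)\|,1\}$. By extension and rescaling, the approximation bound applies to $(\beta,B)$-H\"older functions on any fixed cube, with other constants.

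\item[(T4)] \citep{kt} For $0<\epsilon\le1$, the class of $1$-Lipschitz functions on $D$ that vanish at $0$ contains a uniform $\epsilon$-net of size $J$ with $\log J\lesssim\epsilon^{-r}$.
\end{itemize}

\end{document}
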